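\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{result}[proposition]{Result}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\PH}{\mathrm{P}_{\mathcal{H}}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\itr}[2]{#1^{[#2]}}
\newcommand{\itrd}[2]{#1^{\{#2\}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Almost Sure Convergence\\ of Dropout Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

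\begin{document}
\maketitle

\begin{abstract}
Senen-Cerda and Sanders showed that the weights of a neural network trained by a projected dropout algorithm converge almost surely to a unique stationary set of a projected Ordinary Differential Equation (ODE). We give a short, self-contained proof. It shows that the squared difference between the risk and its Moreau envelope has finite total variation along the iterates. It uses no ODE approximation, martingale convergence theorem, level-crossing argument, or Sard's theorem, and it never differentiates the envelope.

The formal statement of the original theorem speaks of a unique stationary \emph{point}, while its proof gives a unique connected stationary \emph{set}. We prove the statement about sets, under fewer assumptions, and show that the literal statement about points is false. A network with three weights can satisfy every assumption and still have a whole circle of accumulation points.
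\end{abstract}

\section{Introduction}

\emph{Dropout} \citep{hinton2012} and its relatives, such as \emph{Dropconnect} \citep{wan2013}, train a Neural Network (NN) by applying each step of Stochastic Gradient Descent (SGD) to a randomly chosen subnetwork. The main theorem of \citet{scs} guarantees that such algorithms converge when the weights are kept in a compact convex set. It allows any depth and width, unbounded data, and filters that depend on the data.

The original proof estimates the backpropagation recursion layer by layer, and then appeals to the ODE method of \citet{kushner2003} and to Sard's theorem. Later results on proximal SGD offer a second route, through martingale convergence and an analysis of the excursions of the iterates. In this paper we show that it suffices to sum two one-step inequalities.

\subsection{Dropout and projected SGD}

Write $\Psi_W$ for the NN with weights $W$, and $\mathrm{B}_W(x,y)$ for the gradient in $W$ of $\norm{\Psi_W(x)-y}^2$, which is what backpropagation computes. At each step, a projected dropout algorithm draws a data pair $(X,Y)$ and an array $F$ of $\{0,1\}$-valued filters, and sets
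\begin{equation}
\label{eq:algorithm}
\begin{aligned}
\itr{\Delta}{t+1}&=\itr{F}{t+1}\odot \mathrm{B}_{\itr{F}{t+1}\odot\itr{W}{t}}(\itr{X}{t+1},\itr{Y}{t+1}),\\
\itr{W}{t+1}&=\PH\bigl(\itr{W}{t}-\itrd{\alpha}{t+1}\itr{\Delta}{t+1}\bigr).
\end{aligned}
\end{equation}
Here $\odot$ is the entrywise product and $\PH$ is the nearest-point projection onto a compact convex set $\cH$. The objective behind these updates is the dropout risk
\begin{equation}
\label{eq:risk}
\cD(W)\triangleq\E\bigl[\norm{\Psi_{F\odot W}(X)-Y}^2\bigr].
\end{equation}

\subsection{Summary of results}

Our main contribution is a new proof of the following theorem.

\begin{result}
(Informal statement of Proposition~\ref{prop:main}.)
Suppose that the activation function and its first two derivatives grow at most polynomially, that the data have enough moments, and that the step sizes are square summable but not summable. Then, almost surely, the iterates of \eqref{eq:algorithm} converge to one connected component of the stationary set of the projected gradient flow of $\cD$.
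\end{result}

The proof occupies Appendix~\ref{app:main}. It measures stationarity by the gap $G=\cD-\Phi$ between the risk and its Moreau envelope $\Phi$. Up to errors of order $\alpha^2$, a step of size $\alpha$ lowers $\Phi$ on average by a multiple of $\alpha G$, and the mean \emph{absolute} change of $G^2$ is at most a multiple of the same quantity. Since $\Phi$ is bounded, $G(\itr{W}{t})^2$ has finite total variation. It therefore converges, and the only possible limit is zero.

Our second result explains why the conclusion must be about a set. The proof of the first result does not depend on it.

\begin{result}
(Informal statement of Proposition~\ref{prop:circle}.)
There is a NN with three weights, trained with Dropout under all assumptions of \citet{scs}, whose iterates accumulate at every point of a circle with probability as close to one as desired.
\end{result}

\subsection{Literature overview}
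\label{sec:literature}

One approach to projected SGD compares interpolated iterates with a continuous-time system. This is the method of \citet{kushner2003} on which \citet{scs} rely. For nonsmooth versions, see \citet{majewski2018} and \citet{davis2020}.

A second approach stays in discrete time. Without a projection, \citet{bertsekas2000} proved that the gradient tends to zero almost surely, and \citet{orabona2020} and \citet{dereich2021} gave shorter proofs. These proofs control the accumulated noise by martingale convergence and then rule out repeated excursions of the gradient away from zero. For projected and proximal SGD, \citet{davis2018} introduced the Moreau envelope as a Lyapunov function and obtained a bound for a randomly selected iterate.

The closest work, and the simplest complete route to Proposition~\ref{prop:main} that we know of, is \citet[Theorem~2.1 and Corollary~3.6]{li2022}. They prove almost sure asymptotic stationarity of proximal SGD, in a more general setting and without a Sard-type condition. Once the regularity of $\cD$ is checked, Proposition~\ref{prop:main} can be deduced from their result and a classical observation of \citet{ostrowski1966}: a bounded sequence in $\R^d$ with vanishing increments has a connected set of accumulation points. That observation is applied to SGD by \citet{louzi2024}, for example. We thus claim novelty for the proof of Proposition~\ref{prop:main} and not for its conclusion. Section~\ref{sec:sketch} compares the proofs.

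Our argument has three debts, and we prove everything that we borrow. The descent inequality \eqref{eq:descent} is the computation of \citet[proof of Theorem~2.1]{davis2018}, stopped before they use strong convexity to pass to $\nabla\Phi$. The final step is Ostrowski's. Raising a function to a power so that its derivative becomes integrable is a known device for variants of Barb\u{a}lat's lemma; see \citet{tao1997} and \citet{farkas2016}. In a related spirit, \citet{bottou1998} and \citet{bottou2018} follow the increments of the squared gradient norm of unprojected SGD under additional smoothness. Our contribution is to apply the squaring device to the gap $\cD-\Phi$, for which Lipschitz continuity is both evident and sufficient.

Smooth functions with spiraling gradient curves are classical \citep{palis1982,absil2005}, and our counterexample uses a variant of them. \citet{besancon2026} obtain spiraling iterates for AdaGrad and gradient descent, and \citet{kong2026} gives a nonconvergent mini-batch example whose step sizes are not square summable. Here the spiral must be the risk of an actual NN, and it must survive that network's sampling noise.

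\section*{A word on notation}

We keep the notation of \citet{scs}, in which $\itr{W}{t}$ is a term of a random sequence and $\itrd{\alpha}{t}$ a term of a deterministic one. Tuples of matrices are treated as vectors, with Euclidean norm $\norm{\cdot}$ and inner product $\ip{\cdot}{\cdot}$. A sequence \emph{converges to a set} if its distance to that set tends to zero.

\section{Model}

\subsection{Neural networks, and their activation functions}

Fix a depth $L$ and widths $d_0,\dots,d_L$. The weight space $\cW$ consists of all $W=(W_L,\dots,W_1)$ with $W_i\in\R^{d_i\times d_{i-1}}$.

\begin{definition}
Given $\sigma:\R\to\R$, applied entrywise, the NN $\Psi_W:\R^{d_0}\to\R^{d_L}$ is defined by
\[
A_0=x,\qquad A_i=\sigma(W_iA_{i-1})\quad(1\le i<L),\qquad \Psi_W(x)=W_LA_{L-1}.
\]
\end{definition}

\begin{definition}
A function belongs to $C^r_{\mathrm{PB}}(\R^d)$ if it is $r$ times continuously differentiable and each of its partial derivatives of order $0,\dots,r$ is bounded in absolute value by a polynomial.
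\end{definition}

\subsection{Dropout algorithms, and their stochastic gradients}

Let $(F,X,Y)$ be a random element of $\cW\times\R^{d_0}\times\R^{d_L}$ such that all entries of $F$ lie in $\{0,1\}$. Any dependence among the filters and the data is allowed. By the chain rule, the update direction at $W$ is
\begin{equation}
\label{eq:direction}
\Delta(W)\triangleq F\odot\mathrm{B}_{F\odot W}(X,Y)=\nabla_W\norm{\Psi_{F\odot W}(X)-Y}^2 .
\end{equation}
The set $\cH\subset\cW$ is nonempty, compact and convex. The initial point $\itr{W}{0}\in\cW$ and the step sizes $\itrd{\alpha}{t}\ge0$ are deterministic.

\section{Convergence of projected dropout algorithms}

\subsection{Almost sure convergence}

The projected ODE associated with \eqref{eq:algorithm} is
\begin{equation}
\label{eq:ode}
\frac{\mathrm{d}W}{\mathrm{d}t}=-\nabla\cD(W)+\pi(W),\qquad W\in\cH .
\end{equation}
The constraint term $\pi(W)$ is the shortest vector that puts the right-hand side in the tangent cone of $\cH$ at $W$, that is, in the closed cone generated by $\cH-W$. The right-hand side is thus the projection of $-\nabla\cD(W)$ onto this cone. It vanishes exactly on the stationary set
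\begin{equation}
\label{eq:stationary}
S_\cH=\bigl\{W\in\cH:\ip{\nabla\cD(W)}{V-W}\ge0\text{ for all }V\in\cH\bigr\}.
\end{equation}
By a limit set of \eqref{eq:ode} we mean, as is usual in the ODE method, a compact invariant set made up of limit points of solutions. Every compact subset of $S_\cH$ is one, because its points are constant solutions.

The assumptions of \citet[Section~3]{scs} are:
\begin{itemize}
\itemsep0em
\item[(N1)] $\sigma\in C^2_{\mathrm{PB}}(\R)$.
\item[(N2)] $\E[\norm{Y}^m\norm{X}^k]<\infty$ for $m\in\{0,1,2\}$ and all $k\in\N_0$.
\item[(N3)] The triples $(\itr{F}{t},\itr{X}{t},\itr{Y}{t})$ are independent and distributed as $(F,X,Y)$.
\item[(N4)] $\sum_t\itrd{\alpha}{t}=\infty$ and $\sum_t(\itrd{\alpha}{t})^2<\infty$.
\item[(N5)] $\sigma\in C^r_{\mathrm{PB}}(\R)$ for some $r\ge\dim\cW$.
\item[(N6)] $\nabla\cD(W)=0$ for every $W\in S_\cH$.
\end{itemize}

\begin{proposition}
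\label{prop:main}
Assume (N1)--(N4), and let $\Lambda$ be the set of accumulation points of the iterates \eqref{eq:algorithm}. Almost surely, the following hold.
\begin{itemize}
\item[(a)] $\Lambda$ is a nonempty compact connected subset of $S_\cH$, and $\itr{W}{t}$ converges to $\Lambda$. In particular, $\itr{W}{t}$ converges to a limit set of \eqref{eq:ode}, and to a unique connected component of $S_\cH$.
\item[(b)] If (N6) also holds, then $\itr{W}{t}$ converges to a unique connected component of $\{W\in\cH:\nabla\cD(W)=0\}$.
\end{itemize}
\end{proposition}

\subsection{Discussion}

Part (a) contains the first assertion of the original theorem, which is convergence to a limit set under (N1)--(N4). We need no regularity of the boundary of $\cH$.

The second assertion of the original theorem assumes (N5)--(N6) as well, and is worded as convergence to a ``unique point'' of $\{W\in\cH:\nabla\cD(W)=0\}$. Its proof partitions $S_\cH$ into countably many compact connected sets $S_i$ and concludes that the iterates converge to a unique $S_i$. The introduction and conclusion of that paper also state the result for a stationary set. Part (b) is this statement, without (N5) and without countability.\footnote{When such a partition exists, the $S_i$ are the components of $S_\cH$. This follows from Sierpi\'nski's theorem that a countable partition of a compact connected metric space into nonempty closed sets has only one member.} If the components are single points, for instance when $S_\cH$ is countable, then Proposition~\ref{prop:main} gives convergence to a point. Section~\ref{sec:circle} shows that (N1)--(N6) alone do not.

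\subsection{Sketch of the proof}
\label{sec:sketch}

The projection prevents us from using $\cD$ itself as a Lyapunov function. At a minimizer on the boundary, outward steps are canceled and inward steps are not, so the expected risk can grow by order $\alpha$ in a step of size $\alpha$. For a large enough constant $\lambda>0$ and $W\in\cH$, we use instead
\begin{equation}
\label{eq:gap}
\Phi(W)\triangleq\min_{V\in\cH}\bigl\{\cD(V)+\lambda\norm{V-W}^2\bigr\},
\qquad
G(W)\triangleq\cD(W)-\Phi(W).
\end{equation}
The gap $G$ is nonnegative and Lipschitz, and its zeros are stationary. One step $W\mapsto W^+$ of size $\alpha$ satisfies
\[
\E[\Phi(W^+)]\le\Phi(W)-2\lambda\alpha G(W)+O(\alpha^2),
\qquad
\E\bigl|G(W^+)^2-G(W)^2\bigr|=O\bigl(\alpha G(W)+\alpha^2\bigr).
\]
Summing the first bound makes the right-hand side of the second summable.

For comparison, the proof of \citet{li2022} works with $\norm{\nabla\Phi}$. In addition to a descent inequality, it uses
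\begin{itemize}
\itemsep0em
\item[(i)] the theorem that the Moreau envelope of a weakly convex function has a Lipschitz gradient;
\item[(ii)] a decomposition of the projected step into drift and noise, and martingale convergence for the noise;
\item[(iii)] a proof by contradiction along two interlaced sequences of crossing times.
\end{itemize}
None of these has a counterpart here. Using $G$ removes (i), and we do not even need the minimizer in \eqref{eq:gap} to be unique. The identity $b^2-a^2=2a(b-a)+(b-a)^2$ removes (ii) and (iii), since it leads to an absolutely convergent series in which the noise need not cancel.

\section{Failure of convergence to a single point}
\label{sec:circle}

Consider the NN with two inputs, one hidden node and one output,
\begin{equation}
\label{eq:network}
\Psi_W(x)=v\,\sigma(\ip{w}{x}),\qquad W=(v,w)\in\R\times\R^2,\qquad\sigma=\cos+\sin .
\end{equation}
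The hidden node is dropped with probability $1/2$. That is, the three filters equal one $\mathrm{Bernoulli}(1/2)$ variable, which is independent of the data.

\begin{proposition}
\label{prop:circle}
Take the NN in \eqref{eq:network} with these filters, $\cH=[-3,3]^3$, and $\itrd{\alpha}{t}=1/(n+t)$. There are a distribution of $(X,Y)$ and a point $\itr{W}{0}\in\cH$ such that, with independent sampling, (N1)--(N6) hold for every $n\ge1$ and
\[
\Prob\bigl[\Lambda=\{(2,w):\norm{w}=1\}\bigr]\to1\qquad\text{as }n\to\infty .
\]
\end{proposition}

The proof is in Appendix~\ref{app:circle}. Fourier inversion provides data whose risk has a valley that winds infinitely often around the circle. The walls of the valley flatten more slowly than the noise decays, so the iterates stay inside. The inputs in this example are unbounded, as (N2) permits. For convergence to a point when $\sigma$ is analytic and the data are bounded, see \citet{dereich2021}.

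\section{Conclusion}

The almost sure convergence of projected dropout algorithms follows from a descent inequality for the Moreau envelope and a variation bound for the squared gap. The network enters only through Lemma~\ref{lem:regularity} below, so the proof applies to any model and loss for which that lemma holds. Under the original assumptions the limit is a connected stationary set, and it need not be a point. We have not considered the separate results of \citet{scs} on convergence rates.

\newpage
\appendix
\begin{center}\Large\bf Appendix\end{center}

\section{Proof of Proposition~\ref{prop:main}}
\label{app:main}

\subsection{Regularity of the risk}

\begin{lemma}
\label{lem:regularity}
Assume (N1)--(N2). Then $\cD\in C^2(\cW)$ and $\nabla\cD(W)=\E[\Delta(W)]$. Moreover, there are $M,\lambda>0$ such that for all $V,W\in\cH$, we have $\E\norm{\Delta(W)}^2\le M^2$ and
\begin{equation}
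\label{eq:taylor}
\ip{\nabla\cD(W)}{V-W}\le\cD(V)+\lambda\norm{V-W}^2-\cD(W).
\end{equation}
\end{lemma}

\begin{proof}
The class $C^2_{\mathrm{PB}}(\cW\times\R^{d_0})$ contains the constants and the coordinate functions. By the product and chain rules, it is closed under sums, products, and $\varphi\mapsto\sigma\circ\varphi$. It therefore contains the entries of $(W,x)\mapsto\Psi_{f\odot W}(x)$ for each of the finitely many filter values $f$. Hence, for $W$ in any given ball, the function
\[
\norm{\Psi_{F\odot W}(X)-Y}^2-\norm{Y}^2=\norm{\Psi_{F\odot W}(X)}^2-2\ip{Y}{\Psi_{F\odot W}(X)}
\]
and its first two derivatives in $W$ are bounded by $C(1+\norm{Y})(1+\norm{X})^k$ for some constants $C,k$. This bound is square integrable by (N2). In view of \eqref{eq:direction} this gives $M$, and dominated convergence gives $\cD\in C^2(\cW)$ with $\nabla\cD=\E[\Delta]$. The Hessian of $\cD$ is bounded on the compact convex set $\cH$, so \eqref{eq:taylor} follows from Taylor's theorem.
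\end{proof}

\subsection{One step of the algorithm}

Define $\Phi$ and $G$ by \eqref{eq:gap} with this $\lambda$, so that
\[
G(W)=\max_{V\in\cH}\bigl\{\cD(W)-\cD(V)-\lambda\norm{V-W}^2\bigr\}.
\]
The choice $V=W$ shows that $G\ge0$. As a maximum of uniformly Lipschitz functions of $W$, $G$ is Lipschitz on $\cH$, say with constant $K$. If $G(W)=0$, then $W$ minimizes $V\mapsto\cD(V)+\lambda\norm{V-W}^2$ over the convex set $\cH$, and the first-order condition for this minimum is the inequality in \eqref{eq:stationary}. Thus
\begin{equation}
\label{eq:zeros}
G(W)=0\quad\Longrightarrow\quad W\in S_\cH .
\end{equation}

\begin{lemma}
\label{lem:step}
Assume (N1)--(N2). Fix $W\in\cH$ and $\alpha\ge0$, and let $W^+=\PH(W-\alpha\Delta(W))$. Then $\E\norm{W^+-W}^2\le M^2\alpha^2$, and
\begin{align}
\E[\Phi(W^+)]&\le\Phi(W)-2\lambda\alpha G(W)+\lambda M^2\alpha^2,\label{eq:descent}\\
\E\bigl|G(W^+)^2-G(W)^2\bigr|&\le2KM\alpha G(W)+K^2M^2\alpha^2.\label{eq:variation}
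\end{align}
\end{lemma}

\begin{proof}
Write $\Delta=\Delta(W)$. Projecting onto $\cH$ does not increase the distance to any point of $\cH$. In particular $\norm{W^+-W}\le\alpha\norm{\Delta}$, which gives the first claim.

Let $V$ attain the minimum that defines $\Phi(W)$. The same property of $\PH$ yields
\[
\Phi(W^+)\le\cD(V)+\lambda\norm{V-W+\alpha\Delta}^2
=\Phi(W)+2\lambda\alpha\ip{\Delta}{V-W}+\lambda\alpha^2\norm{\Delta}^2 .
\]
By \eqref{eq:taylor}, $\E\ip{\Delta}{V-W}\le\Phi(W)-\cD(W)=-G(W)$. This proves \eqref{eq:descent}.

Finally, $\delta=G(W^+)-G(W)$ satisfies $|\delta|\le K\alpha\norm{\Delta}$, so
\[
\bigl|G(W^+)^2-G(W)^2\bigr|=\bigl|2G(W)\delta+\delta^2\bigr|\le2K\alpha G(W)\norm{\Delta}+K^2\alpha^2\norm{\Delta}^2 .
\]
Since $\E\norm{\Delta}\le M$, this proves \eqref{eq:variation}.
\end{proof}

\subsection{Summing over the steps}

For $t\ge1$, the iterate $\itr{W}{t}$ lies in $\cH$ and, by (N3), is independent of the next sample. So Lemma~\ref{lem:step} applies conditionally on $\itr{W}{t}$, with $W^+=\itr{W}{t+1}$. Write $\itr{G}{t}=G(\itr{W}{t})$. Taking expectations in \eqref{eq:descent} and telescoping gives
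\[
2\lambda\sum_{t\ge1}\itrd{\alpha}{t+1}\E[\itr{G}{t}]\le\max_\cH\Phi-\min_\cH\Phi+\lambda M^2\sum_{t\ge1}(\itrd{\alpha}{t+1})^2<\infty .
\]
The other two bounds of Lemma~\ref{lem:step} are then summable in expectation as well. By monotone convergence, the three series
\begin{equation}
\label{eq:series}
\sum_{t\ge1}\itrd{\alpha}{t+1}\itr{G}{t},\qquad
\sum_{t\ge1}\bigl|(\itr{G}{t+1})^2-(\itr{G}{t})^2\bigr|,\qquad
\sum_{t\ge1}\norm{\itr{W}{t+1}-\itr{W}{t}}^2
\end{equation}
have finite expectation, so they are almost surely finite. Fix an outcome for which they are.

The second series shows that $\itr{G}{t}$ converges. The first shows that its limit is zero, because $\sum_t\itrd{\alpha}{t}=\infty$. Since $\cH$ is compact, $\Lambda$ is nonempty and compact, and $\itr{W}{t}$ converges to $\Lambda$. By continuity $G=0$ on $\Lambda$, so $\Lambda\subseteq S_\cH$ by \eqref{eq:zeros}.

The third series shows that $\norm{\itr{W}{t+1}-\itr{W}{t}}\to0$. Suppose that $\Lambda$ were the union of two nonempty compact sets at distance $3\delta>0$. From some time on, every iterate is within $\delta$ of one of them and every step is shorter than $\delta$. The iterates then stay near the same set forever and cannot accumulate on the other. Hence $\Lambda$ is connected, and lies in exactly one component of $S_\cH$. This proves (a).

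Under (N6) we have $S_\cH=\{W\in\cH:\nabla\cD(W)=0\}$, which gives (b). \qed

\section{Proof of Proposition~\ref{prop:circle}}
\label{app:circle}

We first construct the data, then show that approximate gradient curves stay in a spiral, and finally show that the iterates follow such a curve.

\subsection{Data with a prescribed risk}

\begin{lemma}
\label{lem:data}
Let $h:\R^2\to\R$ be infinitely differentiable, compactly supported and not identically zero. There is a pair $(X,Y)$ satisfying (N2) for which the dropout risk of \eqref{eq:network} is
\begin{equation}
\label{eq:examplerisk}
\cD(v,w)=\E[Y^2]+\tfrac12v^2-v\,h(w).
\end{equation}
\end{lemma}

\begin{proof}
By Fourier inversion, $h(w)=\int(a(x)+\mathrm{i}b(x))\e^{\mathrm{i}\ip{w}{x}}\,\mathrm{d}x$ for real Schwartz functions $a$ and $b$, with $a$ even and $b$ odd. Odd functions integrate to zero, so $k=a-b$ satisfies
\[
h(w)=\int k(x)\,\sigma(\ip{w}{x})\,\mathrm{d}x .
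\]
This is the transform of \citet{hartley1942}. Put $q(x)=|k(x)|+|k(-x)|$ and $c=\int q>0$. Let $X$ have density $q/c$, and let $Y=c\,k(X)/q(X)$. Then $|Y|\le c$ and all moments of $X$ are finite, so (N2) holds. Also $\E[Y\sigma(\ip{w}{X})]=h(w)$. Since $\sigma(z)^2=1+\sin2z$ and $X$ is symmetric, $\E[\sigma(\ip{w}{X})^2]=1$. Expanding $\cD=\frac12\E[Y^2]+\frac12\E[(v\sigma(\ip{w}{X})-Y)^2]$ gives \eqref{eq:examplerisk}.
\end{proof}

Let $(\rho,\theta)$ be polar coordinates of $w$, and set $s=\rho-1$. For $s>0$ define
\[
u=\theta-\frac1s,\qquad\psi=-\frac1s-2\cos u,\qquad g=\e^{\psi},
\]
and let $g=0$ for $s\le0$. As $s\downarrow0$, each derivative of $g$ is $O(s^{-m}\e^{-1/s})$ for some $m$, so $g\in C^\infty(\R^2)$. Take a smooth $\chi:\R^2\to[0,1]$ that equals $1$ for $s\le1/4$ and $0$ for $s\ge1/2$. We use the data from Lemma~\ref{lem:data} for
\[
h=\chi\cdot(2-g).
\]
Since $g\le1$ for $s\le1/2$, we have $0\le h\le2$ everywhere, and $h=2-g\ge1$ for $s\le1/4$.

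Assumptions (N1)--(N5) are now clear. To check (N6), let $(v,w)\in S_\cH$. The choice $V=(h(w),w)$ in \eqref{eq:stationary} gives $\partial_v\cD=v-h(w)=0$. If $w$ is interior to $[-3,3]^2$, then \eqref{eq:stationary} gives $\nabla_w\cD=0$. Otherwise $h$ vanishes near $w$, and again $\nabla_w\cD=0$.

For $0<s<1/4$, with radial and angular unit vectors $\hat\rho$ and $\hat\theta$, we have
\begin{equation}
\label{eq:gradients}
-\nabla\cD=(h-v,\,-vg\nabla\psi),\qquad
\nabla u=s^{-2}\hat\rho+\rho^{-1}\hat\theta,\qquad
\nabla\psi=s^{-2}\hat\rho+2\sin u\,\nabla u .
\end{equation}
In this range $\norm{\nabla\psi}^2\ge(1+2\sin u)^2+\sin^2u\ge1/5$ and $\norm{\nabla\psi}\le3s^{-2}+2$. Hence
\begin{equation}
\label{eq:psibounds}
\tfrac13\le\norm{\nabla\psi}\le5s^{-2}.
\end{equation}
Let $\itr{W}{0}$ be the point with $v=3/2$, $s=1/23$ and $\theta=23$. There $u=0$ and $\psi=-25$.

\subsection{A trapping region}

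\begin{lemma}
\label{lem:trap}
There is an $\varepsilon\in(0,1/2)$ such that the following holds for every $T>0$. Let $z:[0,T]\to\R^3$ be continuous and piecewise linear, with left derivative $z'$. Suppose that
\[
\norm{z(0)-\itr{W}{0}}\le\varepsilon
\qquad\text{and}\qquad
\norm{z'(\tau)+\nabla\cD(z(\tau))}\le\varepsilon\e^{-\tau/3}\quad\text{for }0<\tau\le T .
\]
Then, for all $\tau\in[0,T]$, the point $z(\tau)=(v,w)$ satisfies
\begin{equation}
\label{eq:trap}
s>0,\qquad\tfrac12<v<\tfrac52,\qquad-26-\tfrac{\tau}{3}<\psi<-24,\qquad\cos u>0 .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\varepsilon\le\e^{-26}/10$ so small that \eqref{eq:trap} with $\tau=0$ holds at all points within distance $\varepsilon$ of $\itr{W}{0}$. Suppose that \eqref{eq:trap} first fails at a time $\tau_*>0$. Before that time, the bounds on $\psi$ give
\begin{equation}
\label{eq:sbounds}
22\le1/s\le28+\tau/3 .
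\end{equation}
By continuity, \eqref{eq:sbounds} and the nonstrict form of \eqref{eq:trap} hold on $[0,\tau_*]$. In particular $s>0$ at $\tau_*$, and \eqref{eq:gradients}--\eqref{eq:psibounds} apply. On $(0,\tau_*]$ the error $(\eta_v,\eta_w)=z'+\nabla\cD(z)$ has norm at most $\e^{-26-\tau/3}/10\le g/10$. We check that none of the other conditions can fail at $\tau_*$.

\emph{The bounds on $v$.} We have $v'=h-v+\eta_v$ with $1\le h\le2$ and $|\eta_v|\le1/10$. So $v'>0$ if $v=1/2$, and $v'<0$ if $v=5/2$. Neither is possible at a first exit.

\emph{The bounds on $\psi$.} We have $\psi'=-vg\norm{\nabla\psi}^2+\ip{\nabla\psi}{\eta_w}$. By \eqref{eq:psibounds}, the last term is at most $\frac3{10}g\norm{\nabla\psi}^2$ in absolute value. Also $g\le\e^{-1/s}$, because $\cos u\ge0$. Therefore
\[
0<-\psi'\le3g\norm{\nabla\psi}^2\le75s^{-4}\e^{-1/s}\le75\cdot22^4\e^{-22}<\tfrac13 .
\]
Integrating over $[0,\tau_*]$ shows that both bounds on $\psi$ are still strict at $\tau_*$.

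\emph{The sign of $\cos u$.} If $\cos u=0$, then \eqref{eq:gradients} and $\norm{\nabla u}\ge s^{-2}\ge1$ give
\[
(\cos u)'=vg\bigl(2\norm{\nabla u}^2+s^{-4}\sin u\bigr)-\sin u\,\ip{\nabla u}{\eta_w}
\ge\tfrac12g\norm{\nabla u}^2-\tfrac1{10}g\norm{\nabla u}>0 .
\]
This too is impossible at a first exit.
\end{proof}

\subsection{The iterates stay in the spiral}

\emph{Step 1: the noise.} The constant $M$ of Lemma~\ref{lem:regularity} does not depend on $n$. The variables $\itr{\xi}{t+1}=\itr{\Delta}{t+1}-\nabla\cD(\itr{W}{t})$ are martingale differences with second moment at most $M^2$. Put $\itrd{\beta}{t}=(n+t)^{-1/3}$ and $\itr{N}{t}=\sum_{j=1}^t(\itrd{\beta}{j})^2\itr{\xi}{j}$. Doob's maximal inequality for a square-integrable martingale states that $\Prob[\sup_t\norm{\itr{N}{t}}>1]\le\sup_t\E\norm{\itr{N}{t}}^2$. Here the right-hand side is at most
\[
M^2\sum_{j\ge1}(n+j)^{-4/3}\le3M^2n^{-1/3}.
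\]
From now on we work on the event $\sup_t\norm{\itr{N}{t}}\le1$. Summation by parts shows that the series
\[
\itr{R}{t}\triangleq\sum_{j>t}\itrd{\alpha}{j}\itr{\xi}{j}
=-\itrd{\beta}{t+1}\itr{N}{t}+\sum_{j>t}\bigl(\itrd{\beta}{j}-\itrd{\beta}{j+1}\bigr)\itr{N}{j}
\]
converges, and that $\norm{\itr{R}{t}}\le2\itrd{\beta}{t+1}$.

\medskip\noindent
\emph{Step 2: an approximate gradient curve.} Let $C\ge1$ be a Lipschitz constant of $\nabla\cD$ on $[-4,4]^3$, and take $n$ so large that $C(2+M)n^{-1/3}\le\varepsilon$. Set $\itrd{\tau}{t}=\sum_{j=1}^t\itrd{\alpha}{j}$. Then $\itrd{\tau}{t}\le\log((n+t)/n)$, so $\itrd{\beta}{t}\le n^{-1/3}\e^{-\tau/3}$ whenever $\tau\le\itrd{\tau}{t}$. Define a continuous curve $z$ on $[0,\infty)$ by
\[
z(0)=\itr{W}{0}-\itr{R}{0},\qquad z'=-\nabla\cD(\itr{W}{t})\quad\text{on }(\itrd{\tau}{t},\itrd{\tau}{t+1}].
\]
We claim that $\itr{W}{t}=z(\itrd{\tau}{t})+\itr{R}{t}$ for all $t$. This holds for $t=0$; suppose that it holds up to $t$. Since $\norm{\nabla\cD}\le M$ on $\cH$, for $j\le t$ and $\tau\in[\itrd{\tau}{j},\itrd{\tau}{j+1}]$ we have
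\begin{equation}
\label{eq:tracking}
\norm{z(\tau)-\itr{W}{j}}\le\norm{\itr{R}{j}}+M\itrd{\alpha}{j+1}\le(2+M)\itrd{\beta}{j+1}\le\frac{\varepsilon}{C}\,\e^{-\tau/3}.
\end{equation}
By the choice of $C$, Lemma~\ref{lem:trap} applies on $[0,\itrd{\tau}{t+1}]$. Thus $z(\itrd{\tau}{t+1})\in[-\frac52,\frac52]^3$, by \eqref{eq:trap} and \eqref{eq:sbounds}. As $\norm{\itr{R}{t+1}}\le\varepsilon<1/2$, the point
\[
\itr{W}{t}-\itrd{\alpha}{t+1}\itr{\Delta}{t+1}=z(\itrd{\tau}{t+1})+\itr{R}{t+1}
\]
lies in $\cH$, and therefore equals $\itr{W}{t+1}$. This completes the induction. Hence \eqref{eq:trap}--\eqref{eq:tracking} hold at all times.

\medskip\noindent
\emph{Step 3: the accumulation points.} By \eqref{eq:tracking}, the accumulation points of $z(\tau)$ as $\tau\to\infty$ are exactly the points of $\Lambda$. Each has $v\ge1/2$ and $0\le s\le1/22$. Outside a null event, each also has $\nabla\cD=0$ by Proposition~\ref{prop:main}(b). By \eqref{eq:gradients} and \eqref{eq:psibounds} this forces $s=0$, and then $v=h(w)=2$. So $s\to0$ and $v\to2$ along $z$.

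Choose $\theta$ continuously along $z$. Then $u$ is continuous with $\cos u>0$, so $u$ is bounded and $\theta=u+1/s\to\infty$. The curve therefore passes through every angle at arbitrarily late times, and $\Lambda=\{(2,w):\norm{w}=1\}$. For all large $n$, this has probability at least $1-3M^2n^{-1/3}$. \qed

\end{document}
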